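# Worst-Case Optimality of Multiplicative Noise for Robust Static Feedback under Time-Varying Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust feedback gain can be computed by treating uncertain parameters as multiplicative noise and solving a generalized Riccati equation. We determine what this substitution costs for discrete-time linear systems whose parameters enter affinely and vary arbitrarily in time. For any full-dimensional rational polytopes $\mathcal V\subseteq\mathcal U\subset\mathbb R^p$ there is an explicit constant $\kappa$ with the following property: if some causal controller attains the rate $\gamma$ on $\mathcal U$, then a Riccati gain attains any rate above $\kappa\gamma$ on $\mathcal V$. Our main theorem is that $\kappa$ is sharp for every such pair, in the worst case over plants of all dimensions. On some plants no static gain achieves a smaller constant. Unless P = NP, no polynomial-time algorithm guarantees a smaller constant even when a static gain is known to attain $\gamma$ on $\mathcal U$. For $p\ge2$ both statements extend to linear time-invariant controllers of any order. By contrast, for fixed $\mathcal U$ and $\varepsilon$ and a given overshoot bound, a nonlinear controller with rate $(1+\varepsilon)\gamma$ can be computed in polynomial time.

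## 1. Introduction

A controller designed from an identified model must tolerate errors in the model's parameters. For polytopic uncertainty, the standard approach searches for a shared quadratic Lyapunov function by semidefinite programming [8]. An alternative was developed by Bernstein [3] in continuous time and by Gravell, Mohajerin Esfahani and Summers [9] in discrete time. It replaces the uncertain parameters by white noise, makes the dynamics artificially less stable, and solves a generalized Riccati equation. The resulting certificate is a quadratic Lyapunov function, so it also covers parameters that vary in time.

These results are sufficient conditions. The algorithms of [9] maximize the margin they can certify, but that margin is not compared with what other controllers achieve. This leaves a **basic question**:

*How much robustness is given up by designing against multiplicative noise, and can any tractable design give up less?*

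Without control, the corresponding question is well understood. The mean-square growth rate of $N$ randomly switched matrices estimates their joint spectral radius within a factor $\sqrt N$. For fixed $N$, tensor powers reduce this factor to $1+\varepsilon$ in polynomial time [5].

Less is known for design. Nonlinear feedback can outperform linear feedback for time-varying uncertainty [4] and for constant uncertainty [17]. Several exact linear design problems are NP-hard [6], and convex conditions are available for richer controller classes [1, 13, 14]. To our knowledge, this work determines neither the worst-case size of the gap between linear and nonlinear feedback nor the approximation threshold of linear design.

We answer the question for affine, arbitrarily time-varying parameters in rational polytopes $\mathcal V\subseteq\mathcal U$ with nonempty interior. The contributions are as follows.

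- We show that the Riccati design with the best noise distribution loses at most a factor $\kappa=\kappa(\mathcal U,\mathcal V)$ in rate against all causal controllers (Theorem 3.1). When $\mathcal V=\mathcal U$, the factor is $\sqrt{p+1}$.
- We show that, for fixed $\mathcal U$ and $\varepsilon$ and a given overshoot bound, a nonlinear controller that loses only $1+\varepsilon$ can be computed in polynomial time (Theorem 4.2).
- As the main result, we prove that static gains cannot guarantee a factor below $\kappa$, and that finding a better gain is NP-hard even when one exists (Theorem 5.1). For $p\ge2$, time-invariant dynamic compensation does not help.
- We deduce that on boxes the auxiliary system of [9], with suitably normalized directions, gives the largest margin that can be guaranteed in this sense (Corollary 6.1).

Optimality here means optimality of the worst-case guarantee. Other methods may do better on a particular plant.

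Section 2 states the problem. Sections 3 and 4 prove the two positive results, and Section 5 proves the lower bounds, including one for constant parameters. Section 6 gives the design algorithm and its margins, and Section 7 concludes.

## 2. Problem formulation

Consider the plant
$$x_{t+1}=A(\mu_t)x_t+B(\mu_t)u_t,\qquad A(\mu)=A_0+\sum_{i=1}^p\mu_iA_i,\quad B(\mu)=B_0+\sum_{i=1}^p\mu_iB_i, \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. After discarding useless inputs, we may assume that $B_0,\dots,B_p$ have no common kernel. Throughout, $\mathcal V\subseteq\mathcal U\subset\mathbb R^p$ are polytopes with rational vertices and nonempty interior. We write $J$ for the number of vertices of $\mathcal U$, and $\bar\mu=(1,\mu)\in\mathbb R^{p+1}$.

A *controller* is any sequence of maps $u_t=k_t(x_0,\dots,x_t)$. It does not observe the parameters. It is *linear time-invariant* (LTI) if $u_t=\sum_{s\le t}K_{t-s}x_s$, and it is a *static gain* if $u_t=Kx_t$.

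**Definition 2.1.** A controller has *rate* $\gamma>0$ and *overshoot* $C$ on $\mathcal U$ if
$$\|x_t\|\le C\gamma^t\|x_0\|$$
for all $t$, all $x_0$ and all sequences $\mu_t\in\mathcal U$. We denote the infimum of its rates by $\rho_{\mathcal U}$. The controller *stabilizes on* $\mathcal U$ if $\rho_{\mathcal U}<1$.

For a static gain, $\rho_{\mathcal U}$ is the joint spectral radius of the closed-loop matrices at the vertices. We compare what is attainable on $\mathcal U$ with what a design delivers on $\mathcal V$. The choice $\mathcal V=\mathcal U$ measures loss of rate, and a smaller $\mathcal V$ measures loss of margin.

In the multiplicative noise model, the $\mu_t$ are drawn independently from a distribution $\nu$ on the vertices of $\mathcal U$, with $\Sigma_\nu=\mathbb E_\nu[\bar\mu\bar\mu^\top]\succ0$. Define
$$\kappa^2=\min_\nu\ \max_{v\in\mathcal V}\ \bar v^\top\Sigma_\nu^{-1}\bar v. \tag{2}$$
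The objective blows up as $\Sigma_\nu$ becomes singular, so the minimum is attained. The quantity $\bar v^\top\Sigma_\nu^{-1}\bar v$ is one plus the squared Mahalanobis distance from $v$ to the mean of $\nu$. Hence $\kappa>1$.

**Lemma 2.2.** *If $\mathcal V=\mathcal U$, then $\kappa^2=p+1$. If $\mathcal U=[-1,1]^p$ and $\mathcal V=s\mathcal U$, then $\kappa^2=1+ps^2$, attained by independent uniform signs.*

*Proof.* The first statement is the Kiefer–Wolfowitz theorem [12]. For the second, independent signs give $\Sigma_\nu=I$. Conversely, $(\Sigma_\nu^{-1})_{ii}\ge1/(\Sigma_\nu)_{ii}=1$ for every $\nu$. The average of $\bar v^\top\Sigma_\nu^{-1}\bar v$ over the vertices of $\mathcal V$ is therefore at least $1+ps^2$. ∎

### 2.1. Known results

We use the following facts without proof.

- **John's theorem** [11]. Every symmetric convex body $\mathcal S\subset\mathbb R^n$ admits a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal S\subseteq\sqrt n\,\mathcal E$.
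- **Restricted invertibility** (Bourgain and Tzafriri [7], in the form of [19]). If $y_1,\dots,y_N\in\mathbb R^k$ satisfy $\frac1N\sum_i y_iy_i^\top=sI$, then some $\lfloor k/4\rfloor$ of them form a matrix whose smallest singular value is at least $\sqrt{sk}/2$.
- **Khintchine's inequality.** For independent uniform signs $\sigma_w$, a vector $\|\phi\|\le1$ and even $k$, we have $\mathbb E(\sum_w\sigma_w\phi_w)^k\le k^{k/2}$.
- **Limited independence** [2]. For fixed $k$, one can construct in time polynomial in $N$ a list of vectors in $\{\pm1\}^N$ such that a random member has $k$-wise independent uniform coordinates.
- **Betweenness** [15]. Given triples of distinct items, it is NP-complete to decide whether some linear order places the second item of each triple between the other two.
- **The ellipsoid method** [10]. Suppose a strict rational linear matrix inequality (LMI) has a solution of norm at most $2^k$ at which the smallest eigenvalue is at least $2^{-k}$. Then a solution can be found in time polynomial in $k$ and the input length.

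Running times refer to the binary length of the rational data, including $C$. The polytopes and $\varepsilon$ are fixed, except in Section 5.4.

## 3. Robustness via optimal multiplicative noise

Fix $Q\succ0$, $R\succeq0$ and $\beta>0$, and put $\tilde A=A(\mu)/\beta$ and $\tilde B=B(\mu)/\beta$ with $\mu\sim\nu$. The generalized algebraic Riccati equation (GARE) of this auxiliary system and its gain are
$$\begin{aligned}P&=Q+\mathbb E[\tilde A^\top P\tilde A]+\mathbb E[\tilde A^\top P\tilde B]\,K,\\ K&=-\big(R+\mathbb E[\tilde B^\top P\tilde B]\big)^{-1}\mathbb E[\tilde B^\top P\tilde A].\end{aligned} \tag{3}$$

**Theorem 3.1.** *Suppose some controller has rate $\gamma$ and overshoot $C$ on $\mathcal U$, and let $\nu$ attain (2). For every $\beta>\gamma$, equation (3) has a solution $P\succ0$ whose gain has rate $\kappa\beta$ on $\mathcal V$. Given the plant, $\gamma$ and $C$, a static gain with rate $(\kappa+\varepsilon)\gamma$ on $\mathcal V$ can be computed in polynomial time.*

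*Proof.* Under the given controller, $B(\mu)u_t=O(\gamma^t\|x_0\|)$ for every $\mu\in\mathcal U$, because any $\mu$ may occur at time $t$. Hence $u_t=O(\gamma^t\|x_0\|)$. The rescaled signals $x_t/\beta^t$ and $u_t/\beta^t$ thus have finite quadratic cost in the auxiliary system.

Value iteration from $P=Q$ is therefore increasing and bounded, and it converges to a solution of (3). With $F(\mu)=A(\mu)+B(\mu)K$, that solution satisfies
$$P=Q+K^\top RK+\beta^{-2}\,\mathbb E[F(\mu)^\top PF(\mu)].$$
Since $F$ is affine, $F(v)=\mathbb E[(\bar v^\top\Sigma_\nu^{-1}\bar\mu)F(\mu)]$. The Cauchy–Schwarz inequality gives, for $v\in\mathcal V$,
$$\|F(v)x\|_P^2\le(\bar v^\top\Sigma_\nu^{-1}\bar v)\ \mathbb E\|F(\mu)x\|_P^2\le\kappa^2\beta^2\|x\|_P^2. \tag{4}$$

For the last claim, take a rational $\nu$ close to the optimum and a fixed rational ratio $\beta/\gamma$ close to one. The bound (4) uses only $\mathbb E[F^\top PF]\prec\beta^2P$. By Schur complements, this is an LMI in $P^{-1}$ and $KP^{-1}$. The solution of (3) with $Q=I$ and $R=0$ satisfies it with slack $\beta^2I$, and
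$$I\preceq P\preceq C^2(1-\gamma^2/\beta^2)^{-1}I.$$
Its gain is at most exponential in a polynomial of the input length, because $\mathbb E[F^\top F]\preceq\beta^2P$ and $\mathbb E[B^\top B]$ is a positive definite rational matrix. The ellipsoid method therefore applies. ∎

**Remark 3.2.** Inequality (4) is the mechanism behind [9, Theorem 4.1] and the $\sqrt N$ estimate in [5]. Formula (2) is Pietsch's expression for a 2-summing norm [16]. The substance of this paper is that this elementary bound cannot be improved.

## 4. Robustness via nonlinear feedback

Let $(A^i,B^i)$, $i=1,\dots,J$, be the vertex plants of $\mathcal U$. A *tree* rooted at $x_\emptyset$ assigns an input $u_w$ to each word $w$ over $\{1,\dots,J\}$, and has states $x_{wi}=A^ix_w+B^iu_w$. Trees describe controllers that are told the past parameters. The following interpolating controller, of the kind used in [1], shows that this information is not needed.

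**Lemma 4.1.** *Let $X_\emptyset=I$ and $X_{wi}=A^iX_w+B^iK_w$ for some matrices $K_w$. Suppose $\|X_w\|\le\beta^T$ for all words of length $T$, in some induced norm. Then a controller has rate $\beta$ on $\mathcal U$. In particular, if every vector of a basis is the root of a tree with $\|x_w\|=O(\gamma^{|w|})$, then every rate above $\gamma$ is attainable.*

*Proof.* Start with the weight $\omega_\emptyset=1$ and apply $u_t=\sum_{|w|=t}\omega_wK_wx_0$. After observing $x_{t+1}$, find convex weights $\lambda_i$ with
$$x_{t+1}=\sum_i\lambda_i(A^ix_t+B^iu_t).$$
This linear program is feasible because $\mu_t\in\mathcal U$. Set $\omega_{wi}=\omega_w\lambda_i$.

By induction $x_t=\sum_{|w|=t}\omega_wX_wx_0$, so $\|x_T\|\le\beta^T\|x_0\|$, and the intermediate states are $O(\|x_0\|)$. Restart every $T$ steps. For the last statement, extend the trees linearly from the basis and take $T$ large. ∎

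**Theorem 4.2.** *Suppose some controller has rate $\gamma$ and overshoot $C$ on $\mathcal U$. Given the plant, $\gamma$ and $C$, a controller with rate $(1+\varepsilon)\gamma$ on $\mathcal U$ can be computed in polynomial time.*

*Proof.* Let $\mathcal S$ be the set of roots of trees with $\|x_w\|\le\gamma^{|w|}$ for all $w$. It is convex and symmetric, and it lies between the balls of radii $1/C$ and $1$. It is closed by a diagonal argument, since the inputs of such trees are bounded at each depth. Passing to subtrees shows that $x_w\in\gamma^{|w|}\mathcal S$.

Let $\mathcal E=\{x:x^\top X^{-1}x\le1\}$ be given by John's theorem. Choose such a tree for each of its $n$ semi-axes and extend linearly. In the norm of $\mathcal E$, each state at depth $T$ of these trees has length at most $\sqrt n\gamma^T$. Hence $\|X_w\|\le n\gamma^T$ for $|w|=T$.

Put $\beta=(1+\varepsilon)\gamma$ and $T=\lceil\log(2n)/\log(1+\varepsilon)\rceil$. In the variables $X$ and $Y_w=K_wX$, define $G_\emptyset=X$ and $G_{wi}=A^iG_w+B^iY_w$, and impose
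$$\begin{bmatrix}\beta^{2T}X&G_w^\top\\G_w&X\end{bmatrix}\succ0\qquad(|w|=T).$$
There are $J^T=n^{O(1)}$ inequalities. We have exhibited a solution with a factor two to spare and with $(nC^2)^{-1}I\preceq X\preceq I$. Its inputs are bounded as in Theorem 3.1. The ellipsoid method finds a solution, and Lemma 4.1 turns it into a controller. ∎

## 5. Limits of linear design

**Theorem 5.1.** *Fix $\mathcal V\subseteq\mathcal U$ as in Section 2, a rational $\gamma>0$, and $\varepsilon>0$.*

*(a) There is a plant for which some controller has rate $\gamma$ on $\mathcal U$, while every static gain has $\rho_{\mathcal V}>(\kappa-\varepsilon)\gamma$.*

*(b) Unless P = NP, no polynomial-time algorithm solves the following problem. Given a rational plant and a number $C$ such that some static gain has rate $\gamma$ and overshoot $C$ on $\mathcal U$, return a static gain with $\rho_{\mathcal V}\le(\kappa-\varepsilon)\gamma$.*

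*If $p\ge2$, then (a) holds for all LTI controllers, and (b) holds even if the algorithm may return a realization of an LTI controller of any order.*

We first treat a plant that switches among many modes. We then encode the modes as sequences of values of the $p$ given parameters.

### 5.1. Switching case

An *ordering instance* consists of items $1,\dots,h$ and $q$ triples $c=(i,j,k)$, with $h\le3q$. A linear order $\prec$ is *valid* if each triple satisfies $i\prec j$ or $j\prec k$. A triple of distinct items excludes exactly one of their six orders. Four triples therefore express one betweenness constraint, so deciding whether a valid order exists is NP-hard.

Let $D\ge4$ be a power of four, and let $H$ be the Sylvester–Hadamard matrix of order $D$. It is symmetric with entries $\pm1$, and satisfies $H^2=DI$ and $\operatorname{tr}H=0$. Put
$$\Pi_\pm=\tfrac12\big(I\pm H/\sqrt D\big).$$
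The use of these subspaces to obstruct bounded linear maps goes back to Sobczyk [18].

The state consists of a scalar $y_i$ for each item and a vector $\xi_c\in\mathbb R^D$ for each triple. The input consists of vectors $u_c\in\mathbb R^D$. Fix an integer $Z\ge\sqrt D$. For each triple $c=(i,j,k)$ and each $a\in\{1,\dots,D\}$ there are five modes. Each makes one assignment below and sets the rest of the state to zero.

| Type | Assignment | Level |
|---|---|---|
| 1 | $\xi_c\leftarrow e_a\cdot e_a^\top(H\xi_c+u_c)$ | $j$ |
| 2 | $\xi_c\leftarrow Z\Pi_-e_a\cdot y_i$ | $i$ |
| 3 | $y_j\leftarrow e_a^\top(H\xi_c+u_c)$ | $j$ |
| 4 | $\xi_c\leftarrow e_a\cdot y_j$ | $j$ |
| 5 | $y_k\leftarrow Z\,e_a^\top\Pi_+u_c$ | $k$ |

Denote these $5qD$ modes by $(\mathsf A_w,\mathsf B_w)$. Each has an *output vector* $o_w$, namely $e_a$ or $Z\Pi_-e_a$ in block $c$, or the coordinate vector of an item. Under a static gain, $\mathsf A_w+\mathsf B_wK=o_w\psi_w^\top$ for some vector $\psi_w$. Products of modes are thus governed by the numbers $\Lambda_{w'w}=\psi_{w'}^\top o_w$.

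**Lemma 5.2.**

*(i) If a valid order exists, some static gain has rate $1$ and overshoot $(Z\sqrt D)^{h+1}$ under arbitrary switching.*

*(ii) For every instance, each coordinate vector is the root of a tree all of whose states have entries of modulus at most $Z$.*

*(iii) If the closed-loop modes of a gain $K$ have joint spectral radius below $\sqrt D/6$, then a valid order exists. For rational $K$, one can be computed from $K$ in polynomial time.*

*Proof.* (i) Use $u_c=0$ if $i\prec j$. Otherwise $j\prec k$, and we use $u_c=-H\xi_c$. The nonzero entries of $\Lambda$ are as follows.

- The output of a mode of type 3 or 5 feeds only modes of types 2 and 4 at the same level, with gain one.
- The output of type 1 or 4 feeds types 1 and 3 at the same level, with gain at most one in modulus. It feeds type 5 only if $u_c=-H\xi_c$, and then the level rises from $j$ to $k$.
- The output of type 2 feeds types 1 and 3 only if $u_c=0$, and then the level rises from $i$ to $j$. It never feeds type 5, since $\Pi_+H\Pi_-=0$.

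Along a nonzero product the level never falls, so at most $h-1$ gains exceed one in modulus. Every gain, and every norm $\|o_w\|$ or $\|\psi_w\|$, is at most $Z\sqrt D$. This proves (i).

(ii) Apply $u_c=-H\xi_c$ immediately after a mode of type 2, and zero input at all other times. After a mode of type 2, every mode then produces the zero state. All remaining gains have modulus at most one.

(iii) Let $K_c$ be the block of $K$ from $\xi_c$ to $u_c$, and let $F_c=H+K_c$. Then
$$\operatorname{tr}F_c-\operatorname{tr}(F_c\Pi_-)-\operatorname{tr}(\Pi_+K_c)=\operatorname{tr}(H\Pi_+)=\tfrac12D^{3/2}.$$
One of the three matrices $F_c$, $F_c\Pi_-$, $\Pi_+K_c$ therefore has a diagonal entry of modulus at least $\sqrt D/6$.

It cannot be $F_c$, whose diagonal entries are eigenvalues of the closed-loop modes of type 1. If it is $F_c\Pi_-$, then type 2 followed by type 3 carries $y_i$ to $y_j$ with gain at least $Z\sqrt D/6$ in modulus, and we draw an arc $i\to j$. Otherwise, type 4 followed by type 5 carries $y_j$ to $y_k$ with such a gain, and we draw $j\to k$.

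A directed cycle or a loop would give a periodic switching sequence with growth at least $(Z\sqrt D/6)^{1/2}\ge\sqrt D/6$ per step. The graph is therefore acyclic, and any topological order is valid. ∎

### 5.2. Encoding modes as parameter sequences

The next lemma is where $\kappa$ enters. For a linear map $\Phi$ on $(\mathbb R^{p+1})^{\otimes\ell}$, we abbreviate $\Phi(\bar\mu_1\otimes\dots\otimes\bar\mu_\ell)$ to $\Phi(\mu_1,\dots,\mu_\ell)$.

**Lemma 5.3.** *Let $1<\kappa'<\kappa$. There are integers $\ell\ge1$ and $M\ge2$, a number $b>0$, sequences $\mathbf v^1,\dots,\mathbf v^M\in\mathcal V^\ell$, and a rational linear map $\Phi$ into $\mathbb R^M$ such that*
$$\|\Phi(\mu_1,\dots,\mu_\ell)\|\le1\ \text{ on }\mathcal U^\ell,\qquad\Phi(\mathbf v^w)=b\,e_w,\qquad b\sqrt M\ge\kappa'^{\,\ell+1}.$$

*Proof.* Let $\lambda$ range over distributions on the vertices of $\mathcal V$. The function $\operatorname{tr}(\Sigma_\lambda\Sigma_\nu^{-1})$ is linear in $\lambda$ and convex in $\nu$. By the minimax theorem,
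$$\kappa^2=\max_\lambda\inf_\nu\operatorname{tr}(\Sigma_\lambda\Sigma_\nu^{-1}).$$
Choose a rational $\lambda$ of full support that dominates a multiple, close to one, of a maximizer. Its infimum $\kappa_1^2$ then exceeds $\kappa'^2$. Since $\Sigma_\lambda\succ0$, this infimum is attained at some $\nu$.

Moving $\nu$ toward a vertex $\mu$ of $\mathcal U$ cannot decrease the objective. Differentiating gives
$$\bar\mu^\top\Sigma_\nu^{-1}\Sigma_\lambda\Sigma_\nu^{-1}\bar\mu\le\kappa_1^2.$$
Put $G=\kappa_1^{-1}\Sigma_\lambda^{1/2}\Sigma_\nu^{-1}$ and $S=G\Sigma_\lambda G^\top$. Then $\|G\bar\mu\|\le1$ on $\mathcal U$. Moreover $S^{1/2}=\kappa_1^{-1}\Sigma_\lambda^{1/2}\Sigma_\nu^{-1}\Sigma_\lambda^{1/2}$ has trace $\kappa_1$.

The matrix $S^{\otimes\ell}$ has at most $(\ell+1)^p$ distinct eigenvalues. One of them, say $s_0$ with multiplicity $m_0$, therefore satisfies
$$m_0\sqrt{s_0}\ge\kappa_1^\ell/(\ell+1)^p. \tag{5}$$
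Let $\Psi$ be $G^{\otimes\ell}$ followed by the orthogonal projection onto this eigenspace. Its values on $\mathcal U^\ell$ have norm at most one, and their second moment under $\lambda^{\otimes\ell}$ is $s_0I$. In particular $s_0m_0\le1$, so (5) forces $m_0\to\infty$ as $\ell\to\infty$.

Since $\lambda^{\otimes\ell}$ is rational, it is uniform on a finite list with repetitions. Restricted invertibility gives $M=\lfloor m_0/4\rfloor$ sequences $\mathbf v^w$ for which the matrix $W$ with columns $\Psi(\mathbf v^w)$ has smallest singular value at least $\sqrt{s_0m_0}/2$.

Choose a rational $b$ between $\sqrt{s_0m_0}/4$ and $\sqrt{s_0m_0}/3$, and set $\Phi=bW^\dagger\Psi$, where $W^\dagger$ is the pseudoinverse. Then $\Phi(\mathbf v^w)=be_w$, and the values of $\Phi$ on $\mathcal U^\ell$ have norm at most $2/3$. These equations have rational coefficients, so we may replace $\Phi$ by a nearby rational solution. Finally, $b\sqrt M\ge m_0\sqrt{s_0}/12$, which by (5) exceeds $\kappa'^{\,\ell+1}$ for large $\ell$. ∎

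The sequences $\mathbf v^w$ will select single modes. Other sequences in $\mathcal U^\ell$ will produce superpositions of modes, with coefficients bounded only in Euclidean norm. To keep these from adding coherently we attach signs to the modes, as in the Kahane–Salem–Zygmund inequality.

**Lemma 5.4.** *Let $r\ge2$ be even, and let $\Omega\subset\mathbb R^N$ be a finite set of vectors of norm at most one. Let $X_w$, for $w\in\{1,\dots,N\}^r$, be $n\times n$ matrices with entries of modulus at most $\sqrt n$. Every $r^2$-wise independent list of sign vectors contains a vector $\sigma$ such that*
$$\Big\|\sum_w\prod_{i=1}^r\big(\sigma_{w_i}\phi^i_{w_i}\big)\,X_w\Big\|\le n^3\,|\Omega|\,r^r\qquad\text{for all }\phi^1,\dots,\phi^r\in\Omega.$$

*Proof.* Fix the $\phi^i$ and one entry $Y$ of the sum. The polynomial $Y^r$ has degree at most $r^2$ in $\sigma$, so its mean is the same as for fully independent signs. Every monomial in the signs has mean zero or one. Replacing the coefficients by bounds on their moduli, and then using the inequalities of Hölder and Khintchine, gives
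$$\mathbb E\,Y^r\le n^{r/2}\,\mathbb E\prod_{i=1}^r\Big(\sum_a\sigma_a|\phi^i_a|\Big)^r\le n^{r/2}r^{r^2}.$$
Sum over the $n^2|\Omega|^r$ choices of entry and vectors. For some $\sigma$, all these entries have modulus at most $n^{1/2+2/r}|\Omega|r^r$. The operator norm is at most $n$ times the largest entry. ∎

### 5.3. General case

*Proof of Theorem 5.1.* Choose $\kappa'\in(1,\kappa)$ and a rational $\delta>0$ with
$$\kappa'/(1+\delta)^2>\kappa-\varepsilon.$$
Fix $\ell,M,b,\Phi$ from Lemma 5.3. These depend only on $\mathcal U$, $\mathcal V$ and $\varepsilon$.

Take an ordering instance and an integer $d$, to be chosen below. Let $D$ be the largest power of four with $5qD\le M^d$, and let $Z=\sqrt D$. Pad the family of Section 5.1 with zero modes so that it is indexed by $\{1,\dots,M\}^d$. Its state dimension $n_0=h+qD$ satisfies $D\le n_0\le M^d$. Let $\sigma$ be a sign vector indexed by the modes.

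**Step 1: the plant.** Choose distinct vertices $v_1,v_2$ of $\mathcal V$ and a rational affine function $f$ with $f(v_1)=1$ and $f(v_2)=0$. If $p=1$, put $g\equiv1$. If $p\ge2$, take a third, affinely independent vertex $v_3$, require also $f(v_3)=0$, and choose a rational affine $g$ with $g(v_2)=1$ and $g(v_3)=-1$.

The state is a ring of $L=(d+1)(\ell+1)+1$ registers $z_0,\dots,z_{L-1}$, with $z_0\in\mathbb R^{n_0}$. At each time, all registers pass their contents to their successors. In order around the ring, the stages are:

- one stage $z_1\leftarrow f(\mu)\,(z_0,u)$, followed by $\ell$ stages $z_{j+1}\leftarrow f(\mu)z_j$;
- $d$ groups, each made of one stage $z_{j+1}\leftarrow z_j$ and then $\ell$ stages $z_{j+1}\leftarrow z_j\otimes\bar\mu$;
- one stage $z_0\leftarrow g(\mu)\,\Gamma z_{L-1}$.

Here $\Gamma$ is the linear map determined by
$$\Gamma\big((x,u)\otimes\bar\mu_1\otimes\dots\otimes\bar\mu_{d\ell}\big)=\sum_w\sigma_w\phi_w(\mathsf A_wx+\mathsf B_wu),\qquad\phi=\Phi^{\otimes d}(\bar\mu_1\otimes\dots\otimes\bar\mu_{d\ell}).$$
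Every stage is affine in the current parameter, so this is a rational plant of the form (1).

Call $L$ consecutive steps a *lap*. If $z_0=x$ and the input is $u$ at the start of a lap, then at its end
$$z_0=\alpha\sum_w\sigma_w\phi_w(\mathsf A_wx+\mathsf B_wu), \tag{6}$$
where $\alpha$ is a product of $\ell+1$ values of $f$ and one value of $g$. On $\mathcal U$ we have $\|\phi\|\le1$ and $|\alpha|\le\alpha_0$, with $\alpha_0$ independent of $d$ and of the instance. For sequences of vertices, $\phi$ lies in a set $\Omega$ of at most $J^{d\ell}$ vectors.

**Step 2: the upper bound on $\mathcal U$.** Suppose a valid order exists. Use $u=Kz_0$, with $K$ from Lemma 5.2(i). The supremum of $\|Fx\|$ over all products $F$ of closed-loop modes, including the empty product, is a norm in which these products are contractions. By John's theorem, there is a basis in which they all have Euclidean operator norm at most $\sqrt{n_0}$.

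Apply Lemma 5.4 to the products of length $r$. For some $\sigma$ in the list, any $r$ laps of vertex parameters increase the norm of $z_0$ in this basis by a factor of at most
$$(\alpha_0r)^rM^{3d}J^{d\ell}. \tag{7}$$
The bound extends to all parameters in $\mathcal U$ by convexity. The contents of different registers travel around the ring without interacting. The gain therefore has rate
$$(\alpha_0r)^{1/L}(M^3J)^{1/r}. \tag{8}$$
Fix an even $r$ with $(M^3J)^{1/r}<1+\delta$. Then (8) is below $1+\delta$ for all large $d$.

A nonlinear controller attains the rate $1+\delta$ for a suitable $\sigma$ whether or not a valid order exists. Let the columns of $X_w$ and $K_w$ be the states and inputs of the trees in Lemma 5.2(ii). Starting from $z_0=x$, apply a nonzero input only at the start of a lap. After $j$ laps, use
$$u=\sum_{|w|=j}\omega_wK_wx,\qquad\omega_w=\prod_{i=1}^j\alpha^{(i)}\sigma_{w_i}\phi^i_{w_i},$$
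where $\alpha^{(i)}$ and $\phi^i$ belong to lap $i$. These weights depend only on past parameters. By (6), the content of $z_0$ after $j$ laps is $\sum_{|w|=j}\omega_wX_wx$.

The entries of $X_w$ have modulus at most $Z\le\sqrt{n_0}$, so Lemma 5.4 again gives (7) for some $\sigma$. Restart every $r$ laps. A basis vector in another register is first carried to $z_0$ with zero input. We obtain trees that grow no faster than (8), and Lemma 4.1 supplies the controller.

**Step 3: the lower bound on $\mathcal V$.** This step holds for every $\sigma$. Start with only $z_0$ nonzero. To select the mode $w=(w_1,\dots,w_d)$, play the lap
$$\underbrace{v_1,\dots,v_1}_{\ell+1},\ v_2,\mathbf v^{w_1},\ v_2,\mathbf v^{w_2},\ \dots,\ v_2,\mathbf v^{w_d},\ v_2.$$
Then $\alpha=1$ and $\phi=b^de_w$.

Number the positions in the lap from zero. The function $f$ vanishes at each positive multiple of $\ell+1$, including the last position. Anything that enters $z_1$ at a nonzero position is therefore erased within the first $\ell+1$ stages, and no later than the end of the lap. Whatever the inputs are, only $z_0$ is nonzero when the next lap begins.

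Let $\zeta_j$ be the value of $z_0$ at time $jL$. For a static gain, let $K$ be its block acting on $z_0$. Then
$$\zeta_{j+1}=b^d\sigma_w(\mathsf A_w+\mathsf B_wK)\zeta_j. \tag{9}$$

Now let $p\ge2$, consider an LTI controller, and let $K$ be the corresponding block of $K_0$. End each lap with $v_2$ or $v_3$, independently and with equal probability. This introduces independent signs $\tau_j$:
$$\zeta_{j+1}=\tau_j\,b^d\sigma_w\big[(\mathsf A_w+\mathsf B_wK)\zeta_j+\mathsf B_w\chi_j\big].$$
The term $\chi_j$ comes from states before time $jL$. Thus $\chi_0=0$, and $\chi_j$ does not depend on $\tau_{j-1}$. It follows that $\mathbb E[\tau_0\cdots\tau_{j-1}\zeta_j]$ obeys (9). For each $j$, some choice of signs makes $\|\zeta_j\|$ at least as large as the norm of this mean.

In both cases, $\rho_{\mathcal V}^L$ is at least $b^d$ times the joint spectral radius of the matrices $\mathsf A_w+\mathsf B_wK$. By Lemma 5.2(iii) and $D>M^d/(20q)$, either $K$ yields a valid order or
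$$\rho_{\mathcal V}^L\ge\frac{b^d\sqrt D}{6}\ge\frac{\kappa'^{\,d(\ell+1)}}{27\sqrt q}.$$
Take $d=\lceil d_0(1+\log q)\rceil$, with $d_0$ a sufficiently large constant. Then $D\ge4$, the quantity (8) is below $1+\delta$, and the last display implies $\rho_{\mathcal V}\ge\kappa'/(1+\delta)$.

**Step 4: conclusion.** Multiply all plant matrices by $\gamma/(1+\delta)$. This multiplies the bounds of Steps 2 and 3 by the same factor. Step 2 now gives rate $\gamma$ on $\mathcal U$. By Step 3, any linear controller of the stated class with $\rho_{\mathcal V}\le(\kappa-\varepsilon)\gamma$ yields a valid order.

For (a), use the instance consisting of the single triple $(1,1,1)$, which has no valid order.

For (b), note that $d=O(1+\log q)$, so the plant and the list of sign vectors have size polynomial in $q$. The change of basis in Step 2 has condition number at most $\sqrt{n_0}D^{h+1}$. For the content of each register, at most $(r+1)L$ steps fall outside complete groups of $r$ laps. The static gain of Step 2 therefore has overshoot $C=2^{\operatorname{poly}(q)}$, for a fixed polynomial.

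Run the supposed algorithm with this $C$ on the plant of every $\sigma$ in the list, stopping each run at its polynomial time bound. Apply the procedure of Lemma 5.2(iii) to each output, and test any order it produces. If a valid order exists, at least one run satisfies the promise and produces one. Otherwise no run does. This decides an NP-hard problem in polynomial time. ∎

**Remark 5.5.** Take $\mathcal V=\mathcal U$. The same reduction shows that, unless P = NP, the optimal static rate cannot be approximated within $\sqrt{p+1}-\varepsilon$ in polynomial time. For a single parameter the threshold is $\sqrt2$. The rate of any *given* gain can be approximated within $1+\varepsilon$ in polynomial time [5], so the difficulty lies in choosing the gain.

### 5.4. Constant parameters

The lower bounds above use time-varying parameters. When $p$ is part of the input, the exponent $1/2$ remains optimal even if the gain need only work for constant parameters.

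**Proposition 5.6.** *Fix $\varepsilon>0$. Let $\mathcal U$ be the standard simplex in $\mathbb R^p$, with $p$ part of the input, and suppose some static gain has rate $1$ and a given overshoot $C$ on $\mathcal U$. Unless P = NP, no polynomial-time algorithm always finds a gain $K$ for which $A(\mu)+B(\mu)K$ has spectral radius at most $(p+1)^{1/2-\varepsilon}$ at every $\mu\in\mathcal U$.*

*Proof.* Take the $N=5qD$ modes of Section 5.1 as vertex plants. Choose $D$ polynomial in $q$ with $\sqrt D/6>N^{1/2-\varepsilon}$. Put $\theta_l=(2N)^l\sqrt D$ and $Z=3\theta_N^2$, which has polynomial bit length. By Lemma 5.2(i), it suffices to show that a gain yielding no valid order has spectral radius at least $\sqrt D/6$ somewhere in the simplex.

By the proof of Lemma 5.2(iii), either a vertex has this property, or $|\Lambda|$ has a simple cycle with geometric mean at least $\theta_N$. In the second case, take a shortest simple cycle whose length $l$ and geometric mean $\theta$ satisfy $\theta\ge\theta_l$. After a diagonal similarity, all its entries have modulus $\theta$.

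Every other entry of the corresponding principal submatrix closes a shorter cycle, so its modulus is below $\theta_{l-1}\le\theta/(2N)$. The submatrix is thus within $\theta/2$, in operator norm, of $\theta$ times a signed permutation. All its eigenvalues have modulus at least $\theta/2$. The average of these $l$ closed-loop modes has the same nonzero eigenvalues divided by $l$. Its spectral radius is therefore at least $\theta/(2N)\ge\sqrt D$. ∎

## 6. Robust control design algorithm and margins

Theorem 3.1 gives the following procedure. Its first step does not depend on the plant.

> **Algorithm 1: Design with optimal multiplicative noise**
>
> **Input:** Plant (1), polytopes $\mathcal V\subseteq\mathcal U$, cost matrices $Q\succ0$ and $R\succeq0$.
>
> **Output:** A static gain and a certified rate on $\mathcal V$.
>
> 1. Find $\nu$ and $\kappa$ by minimizing $\kappa^2$ subject to $\begin{bmatrix}\kappa^2&\bar v^\top\\\bar v&\Sigma_\nu\end{bmatrix}\succeq0$ at the vertices $v$ of $\mathcal V$.
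> 2. By bisection, find $\beta$ close to the infimum of the values for which (3) has a solution $P\succ0$.
> 3. Return the gain in (3) and the rate $\kappa\beta$.

For boxes, the results can be stated in terms of stability margins.

**Corollary 6.1.** *Let $\mathcal U=[-1,1]^p$, let $\gamma\in\big((p+1)^{-1/2},1\big)$ be rational, and put*
$$s^*=\sqrt{\frac{\gamma^{-2}-1}{p}}.$$

*(a) If $0<s<s^*$ and some controller has rate $\gamma$ on $\mathcal U$, then a gain of the form (3) stabilizes on $s\mathcal U$.*

*(b) If $s^*<s\le1$, there is a plant for which some controller has rate $\gamma$ on $\mathcal U$, but no static gain stabilizes on $s\mathcal U$.*

*(c) If $s^*<s\le1$ and P ≠ NP, no polynomial-time algorithm always finds a static gain that stabilizes on $s\mathcal U$, even when some static gain has rate $\gamma$ and a given overshoot on $\mathcal U$.*

*Proof.* By monotonicity we may take $s$ rational. Lemma 2.2 gives $\kappa\gamma=\gamma\sqrt{1+ps^2}$, which is below one for $s<s^*$ and above one for $s>s^*$. Apply Theorems 3.1 and 5.1. ∎

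For $p=1$ and $\gamma=0.8$, $0.9$ and $0.99$, the fraction $s^*$ is $0.750$, $0.484$ and $0.142$, respectively.

**Remark 6.2.** The auxiliary system of [9, Theorem 4.1] scales the nominal dynamics by $z=(1+\sum_i\eta_i)^{1/2}$ and uses the noise variances $\eta_iz^2$. Apply it with directions $A_i/s$ and margins $\eta_i=s^2$, and treat the input directions in the same way. The result has the same second moments as the system in (3) with independent signs and $\beta=(1+ps^2)^{-1/2}$. Under this normalization, the construction of [9] attains every margin below $s^*$.

## 7. Conclusion and Future Work

For time-varying polytopic parameters, one generalized Riccati equation gives the best worst-case guarantee available to static feedback. Unless P = NP, it also gives the best guarantee that a polynomial-time algorithm can offer relative to the optimal static gain. For a fixed polytope and a given overshoot bound, nonlinear feedback removes both barriers.

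Theorem 5.1 does not cover linear time-varying controllers, or dynamic LTI controllers when $p=1$, and we do not know the sharp constants for those classes. Our plants also have large state dimension. It would be useful to know how quickly the worst case approaches $\kappa$ as $n$ grows, and which structured plants admit better guarantees.
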